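# The complexity of choosing an equilibrium in the lot-sizing game with set-up costs only

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the competitive uncapacitated lot-sizing game has no variable and no inventory costs, one pure Nash equilibrium can be found by a minimum cost flow computation. Carvalho, Pedroso, Telha and Van Vyve, who proved this, asked whether an *optimal* equilibrium can also be found efficiently.

We show that this problem is strongly NP-hard, even if the market is the same in every period. For $T$ periods and input length $N$, it can be solved in time $N^{O(T)}$, and the Exponential Time Hypothesis (ETH) excludes time $f(T)N^{o(T)}$. With time-varying markets, the best equilibrium welfare is NP-hard to approximate within $2^{N^{1-\varepsilon}}$ for every fixed $\varepsilon>0$.

We then consider equilibria with positive prices and allow the set-up costs to be perturbed by a fixed factor $\gamma>1$. For objectives that add up values of the firms' entry periods, the problem becomes solvable in quasi-polynomial time, with an exponent of order $\log N/\log\gamma$. Under ETH this order is optimal for every $\gamma$.

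**Keywords:** Cournot competition; Lot-sizing; Equilibrium selection; Exponential Time Hypothesis.

## 1 Introduction

**The lot-sizing game.** In the uncapacitated lot-sizing game (ULSG) of Carvalho et al. [6], firms sell one product in a sequence of Cournot markets. Each firm decides in advance when to pay for a set-up, how much to produce and how much to sell. A pure Nash equilibrium (pNE) always exists, but there may be many, with different prices and different participating firms.

**Choosing an equilibrium.** To learn what the model predicts, one must optimize over its equilibria. In [6] this is shown to be weakly NP-hard for one period, by writing the numbers of a PARTITION instance into the variable costs. Without variable costs that reduction is unavailable, and one pNE can be computed through a network flow problem for any number of periods. Whether this tractability extends to optimal equilibria is left open in [6, Section 9 and Table 1].

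**Contributions and organization of the paper.** We answer this question negatively, unless P = NP, and give algorithms that match our lower bounds. Section 2 reviews related work and Section 3 fixes the model. Section 4 characterizes the equilibria and optimizes over them in time $N^{O(T)}$. Section 5 proves that deciding whether all firms can be active is strongly NP-complete, even with identical markets, and that under ETH the exponent must be linear in $T$.

Section 6 asks how much of this difficulty depends on knowing the set-up costs exactly. For equilibria with positive prices, any fixed tolerance $\gamma>1$ gives a quasi-polynomial algorithm. Under ETH its exponent is optimal up to a constant independent of $\gamma$. For $\gamma<2$ this lower bound holds for the objective of [6], which depends only on who produces. For $\gamma\ge2$ it uses an objective that also depends on when they start.

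Section 7 proves that welfare is inapproximable, and gives a sharp bound on how much revenues can differ between equilibria with positive prices. Section 8 concludes.

## 2 Literature Review

The game goes back to Pedroso and Smeers [16], and a capacitated version serves as a test case in Carvalho, Lodi and Pedroso [5]. The closest work is [6]. Besides the results above, it gives a pseudo-polynomial algorithm for optimal equilibria with one period. Our strong NP-hardness result excludes such an algorithm for an arbitrary horizon, unless P = NP. We know of no earlier lower bound for the case without variable costs. Complexity results on network Cournot competition, such as Abolhassani et al. [2] and Hajiaghayi and Mahdavi [13], concern finding one equilibrium under convex costs.

For mixed equilibria of bimatrix games, selection is NP-hard (Gilboa and Zemel [11], Conitzer and Sandholm [8]). Its additive approximate version has a quasi-polynomial algorithm (Lipton, Markakis and Mehta [15]) and quasi-polynomial lower bounds under ETH (Braverman, Ko and Weinstein [4]; see also [9, 12]). Section 6 finds similar behaviour for pure equilibria of a production model, under a different notion of approximation.

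We borrow three ideas. Reducing 3-SAT to instances of size $2^{O(\sqrt n)}$ is the approach of [4] and of Aaronson, Impagliazzo and Moshkovitz [1]. Guessing how many players use each action and then matching players to actions is standard for anonymous games; see Brandt, Fischer and Holzer [3]. The flow network in Theorem 3 is adapted from [6, Section 7].

## 3 Preliminaries

**The game model.** There are firms $p=1,\dots,m$ and periods $t=1,\dots,T$. Firm $p$ pays $F^p_t\ge0$ if she sets up in period $t$. She may then produce any amount and store it, both at no cost. If she sells $q^p_t\ge 0$ in period $t$, the price is
$$P_t=\Big(a_t-b_t\sum_p q^p_t\Big)^+,\qquad a_t,b_t>0.$$
Her utility is $\sum_tP_tq^p_t$ minus her set-up costs. We call this game ULSG$_0$. The data are integers, firms are listed individually, and $N$ is the input length. Logarithms are binary unless a base is shown.

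The *entry period* $t_p$ of firm $p$ is her first set-up period. If she has none, then $t_p=T+1$, and we put $F^p_{T+1}=0$. She is *active* if $t_p\le T$. The only restriction on her sales is that $q^p_t=0$ for $t<t_p$. We write
$$n_t=|\{p:t_p\le t\}|,\qquad w_t=a_t^2/b_t,$$
and call $w_t$ the *weight* of period $t$.

A pNE is *regular* if all its prices are positive. These are the equilibria considered in [6, Section 7], where one is computed in polynomial time. Since production is free, other equilibria may exist, in which several firms drive a price to zero. Theorems 1, 2 and 5 hold whether or not these are admitted.

**Selection criteria.** Given integers $v^p_t$, the *value* of a profile is $\sum_pv^p_{t_p}$. We speak of *participation values* if $v^p_t=v^p$ for $t\le T$ and $v^p_{T+1}=0$. The value is then the sum of $v^p$ over the active firms, which is the criterion of [6].

**Complexity background.** ETH [14] states that, for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$. Deciding whether an $n$-vertex graph has a clique of size $k$ is NP-complete and W[1]-hard in $k$ [10]. Under ETH it cannot be done in time $f(k)n^{o(k)}$ for any computable $f$ [7]. Our reductions start from the following problem.

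> **Problem:** AVOID
>
> **Instance:** Integers $k,L\ge1$ and $M\ge1$ *patterns*. A pattern is a nonempty set of equations $u_i=d$ on distinct variables, with $1\le i\le k$ and $d\in\{0,\dots,L\}$.
>
> **Question:** Is there $u\in\{0,\dots,L\}^k$ that violates at least one equation of every pattern?

CLIQUE is a special case with two equations per pattern. Label the vertices $0,\dots,L$, and list $\{u_i=d,\,u_j=d'\}$ whenever $i<j$ and $d,d'$ are equal or nonadjacent.

## 4 Basic Properties

Fix entry periods and a set $Z\subseteq\{t:n_t\ge2\}$. Define
$$r_t=\begin{cases}w_t/(n_t+1)^2,&t\notin Z,\\ 0,&t\in Z,\end{cases}\qquad R(s,t)=\sum_{\tau=s}^{t-1}r_\tau,\qquad R_t=R(t,T+1).$$

**Proposition 1** *In a pNE, zero prices occur only in periods with $n_t\ge2$. There is a pNE with entry periods $(t_p)$ and zero prices exactly in $Z$ if and only if every firm $p$ satisfies*
$$F^p_s-F^p_{t_p}\ge \tfrac14R(s,t_p)\qquad\text{for } s<t_p,\tag{1}$$
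$$F^p_{t_p}-F^p_s\le R(t_p,s)\qquad\text{for } t_p<s\le T+1.\tag{2}$$
*Her utility is then $R_{t_p}-F^p_{t_p}\ge0$.*

**Proof.** In a pNE no firm pays a positive amount for a second set-up. Moreover, each firm that has entered sells optimally in each period separately.

Suppose $P_t>0$. Each of the $n_t$ firms that have entered sells a positive quantity, and her first-order condition is $b_tq^p_t=P_t$. Hence $P_t=a_t/(n_t+1)$ and she earns $r_t$. A firm that has not entered could earn at best $\max_q(P_t-b_tq)q=r_t/4$ in this period.

Suppose $P_t=0$. Some firm has entered, and every such firm earns nothing, so her opponents alone must sell at least $a_t/b_t$. Thus $n_t\ge2$, and no deviation earns anything in this period.

Conversely, both situations can be realized: let the firms that have entered sell $a_t/(b_t(n_t+1))$ each for $t\notin Z$, and $a_t/b_t$ each for $t\in Z$.

In all these profiles, the best utility that $p$ can obtain with entry period $s$ is $\frac14R(s,t_p)+R_{t_p}-F^p_s$ for $s<t_p$, and $R_s-F^p_s$ for $s\ge t_p$. Comparing with $s=t_p$ gives (1) and (2). □

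The factor $1/4$ is the source of our lower bounds. When
$$\tfrac14R(s,t)\le F^p_s-F^p_t\le R(s,t),\tag{3}$$
a firm entering in $s$ does not gain by moving to $t$, and a firm entering in $t$ does not gain by moving to $s$. Groups of such firms can therefore store information.

We use two conventions in the constructions.

- Conditions (1) and (2) are invariant under a common scaling of weights and costs, and $a_t=b_t=w_t$ realizes any positive integer weight. We may thus specify rational weights and costs.
- We list only the *open* periods of a firm. Her other periods have cost $\lfloor\sum_tw_t\rfloor+1$, so using them gives negative utility. It suffices to check (1) and (2) for open $s$ and for $s=T+1$.

**Theorem 1** *A pNE of ULSG$_0$ of maximum value can be computed in time $2^T\binom{m+T}{T}N^{O(1)}$. The same holds for regular pNE.*

**Proof.** Enumerate the sequences $0\le n_1\le\dots\le n_T\le m$ and the sets $Z$, taking only $Z=\emptyset$ in the regular case. Each choice fixes $r$, and hence the entry periods that satisfy (1) and (2) for each firm. It remains to assign exactly $n_t-n_{t-1}$ firms to each $t\le T+1$, where $n_0=0$ and $n_{T+1}=m$, with maximum value. This is a transportation problem. □

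## 5 Exact Equilibria

We show that Theorem 1 cannot be substantially improved, even for the objective that counts the active firms.

> **Problem:** ALL-ACTIVE
>
> **Instance:** An instance of ULSG$_0$.
>
> **Question:** Is there a pNE in which every firm is active?

**Theorem 2** *ALL-ACTIVE is strongly NP-complete and W[1]-hard in $T$. Under ETH it cannot be solved in time $f(T)N^{o(T)}$ for any computable $f$. These statements hold even if the data are written in unary, $a_t$ and $b_t$ do not depend on $t$, and every firm has at most four open periods. They also hold if the pNE must be regular.*

A variable $u_i$ will shift the numbers of firms in three consecutive periods by a multiple of $(-u_i,2u_i,-u_i)$. The shifts sum to zero, so in a large market they barely affect the revenue of an earlier entrant. Firms entering in the second and third of these periods see $u_i$ with opposite signs, and can test whether $u_i<d$ or $u_i>d$.

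**Proof.** Membership in NP follows from Proposition 1. Given an instance of AVOID, put
$$T=3k+1,\qquad K=4TM,\qquad X=4kKL+M,\qquad A=3TX^2.$$
Let $a_t=A^2$ and $b_t=A$, so that $w_t=A^3$. *Block* $i$ consists of the periods $3i-2$, $3i-1$ and $3i$.

Put $z_i=4(i-1)KL$. For real $u\in[0,L]^k$, define $\bar x_T(u)=X$ and
$$\begin{aligned}\bar x_{3i-2}(u)&=z_i+KL-Ku_i,\\ \bar x_{3i-1}(u)&=z_i+KL+2Ku_i,\\ \bar x_{3i}(u)&=z_i+4KL-Ku_i.\end{aligned}$$
These numbers lie in $[0,X]$. Their sum over block $i$ is $\sigma_i=3z_i+6KL$, whatever $u$ is. Hence $\bar R_t(u)=\sum_{\tau=t}^T(A-2\bar x_\tau(u))$ satisfies
$$\bar R_{3i-1}(u)=V_i-2Ku_i,\qquad \bar R_{3i}(u)=U_i+2Ku_i,$$
where $V_i=\bar R_{3i-1}(0)$ and $U_i=\bar R_{3i}(0)$. The firms are as follows.

- There are $A-1$ *base firms*, open in period 1 at cost $(T-\frac12)A$.
- Block $i$ has $KL$ *outer firms*, open in period $3i-2$ at cost $(3A-2\sigma_i+1)/4$ and in period $3i+1$ at cost 0.
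- Block $i$ has $3KL$ *inner firms*, open in period $3i-1$ at cost $A/2$ and in period $3i$ at cost 0.
- Each pattern has one *tester*. For each equation $u_i=d$ of the pattern, she is open in period $3i-1$ at cost $V_i-2Kd+\frac32K$ and in period $3i$ at cost $U_i+2Kd+\frac32K$.

The *margin* of a tester in an open period $t$ is
$$\bar R_t(u)-F_t=\begin{cases}2K(d-u_i)-\frac32K,&t=3i-1,\\ 2K(u_i-d)-\frac32K,&t=3i.\end{cases}\tag{4}$$

Exactly $X$ firms are not base firms. Let $x_t$ count those among them that have entered by period $t$. If all base firms are active and all prices are positive, then $r_t=A(1+x_t/A)^{-2}$. For $y\ge0$ we have $1-2y\le(1+y)^{-2}\le1-2y+3y^2$. Since $3X^2/A=1/T$ and $A\ge4X$, it follows that
$$0\le R(s,t)-\sum_{\tau=s}^{t-1}(A-2x_\tau)\le1,\qquad \frac A2\le r_t\le A.\tag{5}$$

We claim that a pNE with all firms active exists if and only if the AVOID instance has a solution.

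*(Proof of if).* Let $u$ be a solution and take $Z=\emptyset$. The base firms enter in period 1. In block $i$, exactly $K(L-u_i)$ outer firms and $3Ku_i$ inner firms use their earlier open period, and the rest use their later one.

By (4), each margin is at least $K/2$ or at most $-3K/2$, and every tester has a positive margin. She enters in her *last* open period with positive margin. Then $\bar x_t(u)\le x_t\le\bar x_t(u)+M$ for all $t$. Since $2TM=K/2$, (5) gives
$$\bar R_t(u)-K/2\le R_t\le\bar R_t(u)+1.\tag{6}$$

We check each type of firm. A base firm earns $R_1\ge T(A-2X)\ge(T-\frac12)A$, which covers her cost. An inner firm satisfies (3) because $A/2\le r_{3i-1}\le A$. An outer firm satisfies (3) because
$$\frac{3A-2\sigma_i+1}{4}\le\frac{3A}2\le R(3i-2,3i+1)\le3A-2\sigma_i+1.$$
Inner and outer firms have a free open period, so they do not gain by staying out either.

Consider a tester entering in period $t$. By (6), $R_t-F_t\ge0$, while $R_s-F_s<0$ for every later open $s$. This gives (2). Each of her open costs $F_s$ equals $\bar R_s(u')+\frac32K$ for some $u'\in[0,L]^k$, and so
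$$(T+1-s)A-2TX\le F_s\le(T+1-s)A+2K.$$
Since $2TX+2K\le3TX\le3A/4$, every open $s<t$ satisfies
$$F_s-F_t\ge(t-s)A-\tfrac34A\ge\tfrac14(t-s)A\ge\tfrac14R(s,t).$$
This gives (1). We have a regular pNE with all firms active.

*(Proof of only if).* Take any pNE with all firms active. The base firms enter in period 1, so $r_t\le A$ for all $t$. A zero price would give $R_1\le(T-1)A$, which is less than their cost. The pNE is therefore regular, and (5) applies.

Let $\beta_i$ outer firms of block $i$ enter in period $3i-2$, and put $u_i=L-\beta_i/K\in[0,L]$. Counting entrants gives
$$x_{3i-2}\le\bar x_{3i-2}(u)+M,\qquad x_{3i}\ge\bar x_{3i}(u),\qquad x_T=X.\tag{7}$$
We also have
$$x_{3i-2}+x_{3i-1}+x_{3i}\ge\sigma_i.\tag{8}$$
Indeed, if $\beta_i=KL$, the three terms are at least $z_i+KL$, $z_i+KL$ and $z_i+4KL$. Otherwise some outer firm waits until period $3i+1$. Her condition (1), with (5), yields
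$$3A-2(x_{3i-2}+x_{3i-1}+x_{3i})\le R(3i-2,3i+1)\le3A-2\sigma_i+1,$$
and (8) follows by integrality.

By (7) and (8), $x_{3i-1}+x_{3i}\ge\bar x_{3i-1}(u)+\bar x_{3i}(u)-M$. Applying (8) also to all later blocks, we obtain from (5) and (7) that
$$R_t\le\bar R_t(u)+2M+1\qquad\text{for }t\in\{3i-1,3i\}.$$
Every tester enters in such a period, for one of her equations $u_i=d$, and has nonnegative utility. By (4),
$$0\le2K|u_i-d|-\tfrac32K+2M+1.$$
As $2M+1<K/2$, we get $|u_i-d|>1/2$. Rounding each $u_i$ to a nearest integer therefore gives a solution of AVOID.

Finally, doubling each $a_t$ and quadrupling each cost makes the data integral. When the AVOID instance comes from CLIQUE, testers have four open periods. The number of firms and all the data are then bounded by a fixed polynomial in the size of the graph. Since $T=3k+1$, all the lower bounds follow. □

## 6 Approximate Equilibria

The reduction of Section 5 relies on small relative differences between set-up costs. Such costs are usually estimates, which suggests the following relaxation. Fix a rational $\gamma>1$. A *$\gamma$-equilibrium* is a regular pNE of some game obtained by replacing each $F^p_t$ with a number in $[F^p_t/\gamma,\gamma F^p_t]$.

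> **Problem:** $\gamma$-OPT
>
> **Instance:** An instance of ULSG$_0$ and values $v^p_t$.
>
> **Task:** Find a $\gamma$-equilibrium whose value is at least that of every regular pNE of the given instance.

**Theorem 3** *For fixed $\gamma>1$, $\gamma$-OPT can be solved in time $(T+1)^JN^{O(1)}$, where $J=\lfloor2\log_\gamma(m+1)\rfloor$.*

**Proof.** The *level* of a count $n\in\{0,\dots,m\}$ is $\lfloor2\log_\gamma(n+1)\rfloor$. The counts of a given level form an interval. Enumerate the nondecreasing sequences $j_1,\dots,j_T$ of nonempty levels. There are at most $(T+1)^J$, since a sequence is determined by when it first reaches or exceeds each of $1,\dots,J$.

For one such sequence, put $R^+(s,t)=\sum_{\tau=s}^{t-1}w_\tau\gamma^{-j_\tau}$. If each $n_t$ has level $j_t$ and $Z=\emptyset$, then $R\le R^+\le\gamma R$. Call $t\le T+1$ *admissible* for $p$ if
$$F^p_s-F^p_t\ge\frac{R^+(s,t)}{4\gamma}\quad(s<t),\qquad F^p_t-F^p_s\le R^+(t,s)\quad(s>t).$$

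Build a network in which each firm $p$ supplies one unit and has an arc of cost $-v^p_t$ to every admissible $t$. Add arcs $(t,t+1)$ of cost zero, with sink $T+1$. The flow on $(t,t+1)$ is $n_t$, and we constrain it to the interval of level $j_t$. Compute an integral minimum cost flow if one exists, and return the best assignment over all sequences.

Every regular pNE is feasible for its own sequence, so the returned value is large enough. For the returned assignment, set $\tilde F^p_{t_p}=F^p_{t_p}/\gamma$ and $\tilde F^p_s=\gamma F^p_s$ for $s\ne t_p$. Then
$$\tilde F^p_s-\tilde F^p_{t_p}\ge\gamma(F^p_s-F^p_{t_p})\ge\tfrac14R(s,t_p)\qquad(s<t_p),$$
$$\tilde F^p_{t_p}-\tilde F^p_s\le(F^p_{t_p}-F^p_s)/\gamma\le R(t_p,s)\qquad(s>t_p).$$
By Proposition 1, the assignment gives a $\gamma$-equilibrium. □

Thus $\gamma$-OPT is not NP-hard unless all of NP can be solved in quasi-polynomial time. Nevertheless, the exponent in Theorem 3 has the right order.

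**Theorem 4** *Assume ETH. There is a constant $c>0$ such that, for every fixed rational $\gamma>1$, $\gamma$-OPT cannot be solved in time $O(N^{c\log N/\log\gamma})$. If $\gamma<2$, this holds even for participation values.*

The construction stores each variable in the *time* at which the number of firms jumps by a factor exceeding $\gamma$. It uses time-varying markets and data written in binary.

**Lemma 1** *Fix a rational $\gamma>1$. From an instance of AVOID one can construct an instance of ULSG$_0$, values and an integer $B$ such that:*

*(i) if AVOID has a solution, some regular pNE has value $B$;*

*(ii) if some $\gamma$-equilibrium has value at least $B$, AVOID has a solution.*

*The construction takes time at most $C_\gamma(kLM\gamma^k)^{c_0}$, where $C_\gamma$ depends only on $\gamma$ and $c_0$ is absolute. For $\gamma<2$, the values are participation values.*

**Proof.** Choose a rational $\rho\in(\gamma,\gamma^2)$, with $\rho<2$ if $\gamma<2$. For an integer $\lambda\ge3$, put
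$$Y=3kL+M,\qquad\kappa=\frac\lambda{\lambda-1},\qquad\nu_j=\lceil\lambda Y\rho^j\rceil\quad(1\le j\le2k+1).$$
We have $Y/\nu_j\le1/\lambda$. As $\lambda$ grows, $\kappa\to1$ and $\nu_{j+1}/\nu_j\to\rho$, uniformly in $j$ and $Y$. We can thus fix $\lambda$, depending only on $\gamma$, so that for all $j\le 2k$,
$$\nu_{j+1}>\gamma\kappa(\nu_j+Y),\tag{9}$$
and also $\nu_{j+1}+Y\le2\nu_j$ if $\gamma<2$.

Take $H=2kL$ periods, divided into $2k$ blocks of length $L$. Write $(j,d)$ for period $(j-1)L+d$. Let $w_t=\lambda^{H-t}$ and $\hat R_t=R(t,H+1)$. When prices are positive, $r_{t+1}\le r_t/\lambda$ for $t<H$, because $n_t$ is nondecreasing. Hence
$$r_t\le\hat R_t\le\kappa r_t\qquad(t\le H).\tag{10}$$
For $t$ in block $j$, define
$$\varphi_t=\frac{w_t}{(\nu_j+Y)^2},\qquad\psi_t=\frac{\kappa w_t}{4\nu_{j+1}^2}.$$
By (9), $4\psi_t<\varphi_t$. In this proof, periods that are not open cost $\lfloor\gamma\sum_tw_t\rfloor+1$, so they remain unusable after perturbation.

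*Construction for $\gamma<2$.* Let $T=H$. The firms and their participation values are as follows.

- There are $\nu_1-1$ *base firms* of value 0, open in period 1 at cost 0.
- Block $j$ has $\nu_{j+1}-\nu_j$ *movers* of value 0. They are open in every period $t$ of the block and in $t=jL+1$, at cost $\sum_{\tau=t}^{jL}w_\tau/(4\nu_j^2)$. For $j=2k$, the last option means staying out.
- Each period $t$ has a *counter* of value $-1$, open in $t$ at cost $\psi_t$.
- For $1\le i\le k$ and $1\le d\le L$, a *pair tester* is open in $(2i-1,d)$ and $(2i,L+1-d)$.
- Each pattern has a *pattern tester*. For each of its equations $u_i=d$, she is open in $(2i-1,d+1)$ if $d<L$, and in $(2i,L+1-d)$ if $d>0$.

Every tester has value $H$ and cost $\varphi_t$ in each of her open periods $t$. There are $Y$ testers and counters in total. Set $B=H(kL+M)-kL$.

*(Proof of (i)).* Given a solution $u$, put $e_{2i-1}=u_i$ and $e_{2i}=L-u_i$. Call the first $e_j$ periods of block $j$ *sparse*, and the others *crowded*.

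The base firms enter in period 1, and the movers of block $j$ in period $(j-1)L+e_j+1$. A counter enters exactly when her period is sparse. Every pair tester has a sparse open period, and so does every pattern tester, since $u$ is a solution. Each tester enters in her last such period. There are $kL$ sparse periods, so the value is $B$.

In block $j$, the number $n_t+1$ lies in $[\nu_j,\nu_j+Y]$ for sparse $t$, and in $[\nu_{j+1},\nu_{j+1}+Y]$ for crowded $t$. With $Z=\emptyset$, (10) gives
$$\hat R_t\ge\varphi_t>4\psi_t\quad(t\text{ sparse}),\qquad\hat R_t\le4\psi_t<\varphi_t\quad(t\text{ crowded}).$$
This proves the equilibrium conditions of the counters and condition (2) of the testers.

Let a tester enter in $t$, and let $s<t$ be an open period in block $j$. Then $\varphi_t\le\varphi_s/\lambda$. Since $\kappa(1+1/\lambda)\le2$,
$$\frac{R(s,t)}4\le\frac{\kappa w_s}{4\nu_j^2}\le\frac{\kappa(1+1/\lambda)^2}4\varphi_s\le\frac{\varphi_s}\kappa\le\varphi_s-\varphi_t.$$
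This is her condition (1).

Throughout block $j$ we have $\nu_j\le n_\tau+1\le2\nu_j$, and hence $r_\tau/4\le w_\tau/(4\nu_j^2)\le r_\tau$. Summing shows that (3) holds for any two open periods of a mover. Her last option is free, so she has no profitable deviation. Neither does a base firm. This proves (i).

*(Proof of (ii)).* Take a $\gamma$-equilibrium of value at least $B$. As $H>kL$, all testers are active, and at most $kL$ counters are. Call period $t$ of block $j$ *low* if
$$(n_t+1)^2\le\gamma\kappa(\nu_j+Y)^2.$$
The low periods form an initial segment of the block. Let $e_j$ be their number.

If a tester enters in $t$, then $\varphi_t/\gamma\le\hat R_t\le\kappa r_t$, so $t$ is low. If the counter of period $t$ does not enter in $t$, then $r_t\le\hat R_t\le4\gamma\psi_t$. By (9) this implies
$$(n_t+1)^2\ge\frac{\nu_{j+1}^2}{\gamma\kappa}>\gamma\kappa(\nu_j+Y)^2.$$
Thus a counter enters in every low period, and $\sum_je_j\le kL$.

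Next, $e_{2i-1}+e_{2i}\ge L$ for every $i$. This is trivial if $e_{2i-1}=L$. Otherwise the pair tester with $d=e_{2i-1}+1$ must enter in $(2i,L-e_{2i-1})$, which is therefore low. Together with the bound on the sum, this gives $e_{2i-1}+e_{2i}=L$ for all $i$.

Put $u_i=e_{2i-1}$. Each pattern tester enters in a low period. Hence, for one of her equations, $u_i\ge d+1$ or $L-u_i\ge L+1-d$. So $u$ is a solution.

*Construction for $\gamma\ge2$.* The assumption $\gamma<2$ was used only for the movers. We make three changes.

- Append period $T=H+1$ with weight $\Lambda(\nu_{2k+1}+Y)^2$, where $\Lambda=\sum_{t\le H}w_t$.
- Open this period at cost 0 for all testers and counters. Their values now count only if they enter by period $H$.
- Replace the movers of block $j$ by *teams* $e=0,\dots,L$, each with $\nu_{j+1}-\nu_j$ firms of value 0. Team $e$ is open only in period $(j-1)L+e+1$, at cost $\Lambda/2$.

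In a $\gamma$-equilibrium no tester or counter stays out, because entering in $H+1$ is free and profitable. Period $H+1$ takes over the role of staying out, and gives the same inequalities in $\hat R_t$ as before. The proof of (ii) applies with "active" read as "entered by period $H$".

For (i), let team $e_j$ of block $j$ enter and the other teams stay out. Counters of crowded periods enter in $H+1$. The counts up to period $H$ are as before, so the conditions of testers, counters and base firms still hold. Moreover $n_{H+1}+1=\nu_{2k+1}+Y$, so $r_{H+1}=\Lambda$ and $\Lambda\le R_t\le2\Lambda$ for all $t\le T$. Thus $R_t/4\le\Lambda/2\le R_t$, and no team member gains by entering or leaving.

*Size.* In both cases $T\le2kL+1$ and $m\le(L+1)\nu_{2k+1}+Y$, where $\nu_{2k+1}\le\lambda Y\gamma^{4k+2}+1$. After clearing denominators, each number has $O_\gamma(H+k\log m)$ bits. The time bound follows. □

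**Proof of Theorem 4.** Take a 3-SAT formula with $n$ variables and $O(n^3)$ clauses. Put
$$k=\big\lceil\sqrt{n/\log\gamma}\,\big\rceil,\qquad h=\lceil n/k\rceil,\qquad L=2^h-1.$$
After adding dummy variables, split the variables into $k$ groups of size $h$. Let $u_i\in\{0,\dots,L\}$ encode the truth assignment of group $i$. For each clause, list as patterns the assignments to its at most three groups that falsify it. This gives an equivalent instance of AVOID with $M=O(n^38^h)$.

Both $h$ and $k\log\gamma$ are at most $\sqrt{n\log\gamma}+O_\gamma(1)$. For all sufficiently large $n$, Lemma 1 therefore builds the game in time at most $2^{c_1\sqrt{n\log\gamma}}$, where $c_1$ is an absolute constant. Its length $N$ satisfies the same bound.

A solution of $\gamma$-OPT has value at least $B$ exactly when the formula is satisfiable. An algorithm as in the statement would find one in time
$$O\big(2^{c(\log N)^2/\log\gamma}\big)=O\big(2^{cc_1^2n}\big).$$
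For $c<\delta/c_1^2$ this contradicts ETH. □

## 7 Extensions

### 7.1 Social welfare

The *welfare* of a profile is the sum of the utilities and the consumer surpluses $(a_t-P_t)^2/(2b_t)$. Consumer surplus and revenues in period $t$ add up to at most $w_t/2$.

**Theorem 5** *Deciding whether a given firm is active in some pNE of ULSG$_0$ is strongly NP-complete. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the maximum welfare of a pNE within a factor $2^{N^{1-\varepsilon}}$. Both statements also hold for regular pNE.*

**Proof.** Let $\Gamma$ be the instance built from a graph in Theorem 2, with $m$ firms and total weight $\Lambda$. Add periods $-1$ and $0$ at the start and a period $\omega$ at the end, with weights
$$w_\omega=(m+1)^2m\Lambda,\qquad w_0=36w_\omega,\qquad w_{-1}=W>0.$$
Modify the firms as follows.

- One base firm becomes the *pioneer*. She is open only in period $-1$, at her old cost plus $W/4+w_0/4+m\Lambda$.
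- The other original firms keep their open periods, with $m\Lambda$ added to each cost.
- A new firm, the *rival*, is open only in period 0, at cost $\frac14\big(w_0/4+(m+1)\Lambda\big)$.

Suppose the pioneer is active in a pNE. If the rival were active too, the pioneer would earn at most $W/4+w_0/9+\Lambda+w_\omega<W/4+w_0/4$, which is less than her cost. So the rival stays out, and $r_0=w_0/4$. The last price is positive, since otherwise the pioneer would earn at most $W/4+w_0/4+\Lambda$, again less than her cost.

The rival's condition (1) now gives $r_\omega\le(m+1)\Lambda$. With fewer than $m$ active firms we would have $r_\omega\ge w_\omega/m^2>(m+1)\Lambda$. Hence all original firms are active.

Whenever exactly the original firms are active and the last price is positive, $r_\omega=m\Lambda$. The rival's condition then holds. Each original firm's added revenue equals her added cost, so her conditions are those of $\Gamma$, with the pioneer read as a base firm. Therefore the pioneer is active in some pNE if and only if $\Gamma$ is a YES instance of ALL-ACTIVE, and in that case the pNE can be chosen regular. Taking $W=1$ proves the hardness in the first statement, and Proposition 1 gives membership in NP.

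If the pioneer is active, the consumer surplus of period $-1$ is $W/8$. Utilities are nonnegative, so the welfare is at least $W/8$. Otherwise nothing is sold in that period, and the welfare is at most $S=(w_0+\Lambda+w_\omega)/2$.

Take $W=2^{h+4}S$, which gives a gap larger than $2^h$. The input length satisfies $N\le hg$, where the integer $g$ is polynomial in the size of the graph and independent of $h$. Choosing $h=g^{\lceil1/\varepsilon\rceil}$ keeps the reduction polynomial and gives $h\ge N^{1-\varepsilon}$. □

### 7.2 Distance between equilibria

Although welfare can differ enormously between regular equilibria, the revenues $R_t$ cannot.

**Proposition 2** *For any two regular pNE of an instance of ULSG$_0$, with revenues $R$ and $R'$, we have $R'_t\le9R_t$ for all $t$. The constant 9 is best possible.*

**Proof.** Primes refer to the second equilibrium. Put $D_t=R'_t-4R_t$, so that $D_{T+1}=0$. If $t_p<t'_p$, then (1) and (2) give
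$$\tfrac14R'(t_p,t'_p)\le F^p_{t_p}-F^p_{t'_p}\le R(t_p,t'_p),$$
and hence $D_{t_p}\le D_{t'_p}$.

Call $\tau\le T$ a *record* if $D_\tau>\theta$, where $\theta=\max_{s>\tau}D_s$. We claim that $n_\tau\le3n'_\tau$ at a record. We may assume $n_\tau>n'_\tau$. At least $n_\tau-n'_\tau$ firms then have $t_p\le\tau<t'_p$, and each of them has $D_{t_p}\le\theta$.

Let $s<\tau$ be the last period before $\tau$ with $D_s\le\theta$. All these firms have $t_p\le s$. Also $D_s<D_{s+1}$, which means $r'_s<4r_s$, and so $n_s\le2n'_s$. Thus $n_\tau-n'_\tau\le n_s\le2n'_\tau$, proving the claim.

As $t$ decreases, $\max_{s\ge t}D_s$ grows only at records $\tau$. It grows there by at most $D_\tau-D_{\tau+1}=r'_\tau-4r_\tau\le5r_\tau$. Hence $D_t\le5R_t$, as required.

For sharpness, let $T=2$, $w_1=W$, $w_2=1$ and $\varphi=W/(2x+1)^2$ for an integer $x\ge1$. Take $2x$ firms open in period 1 at cost $\varphi$. Take $x$ further firms open in period 1 at cost $\varphi$ and in period 2 at cost 0. For large $W$, Proposition 1 gives two regular pNE. In one, the first group enters in period 1 and the second in period 2. In the other, the first group stays out and the second enters in period 1. Then $R'_2/R_2=\big((3x+1)/(x+1)\big)^2$, which tends to 9. □

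Taking $t=T$ shows that every regular pNE, including the one computed in [6], maximizes $n_T+1$ over regular pNE within a factor 3. By Theorem 2, exact maximization is strongly NP-hard.

## 8 Conclusions and open problems

Without variable costs, one equilibrium of the lot-sizing game is easy to find, but an optimal one is strongly NP-hard to find. This settles the open entry for that case in Table 1 of [6]. Under ETH, enumerating the numbers of firms in the markets, exactly or after rounding, gives running-time exponents of optimal order. Table 1 collects the bounds.

| Problem in ULSG$_0$ | Algorithm | Lower bound |
|---|---|---|
| One pNE | Polynomial [6] | |
| Optimal pNE | $N^{O(T)}$ | Strongly NP-hard; no $f(T)N^{o(T)}$ under ETH |
| $\gamma$-OPT, fixed $\gamma>1$ | $N^{O(1+\log N/\log\gamma)}$ | No $O(N^{c\log N/\log\gamma})$ under ETH |

Table 1: Complexity of the game with set-up costs only.

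Two questions remain open. The first is whether $\gamma$-OPT with participation values becomes polynomial for large $\gamma$. Proposition 2 suggests that it might, since the revenues governing participation vary by a bounded factor across regular equilibria. The second is whether the bound of Theorem 4 holds when all markets are identical, as the bound of Theorem 2 does.
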